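\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\ve{\varepsilon}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\MM{\mathcal{M}}
\def\w{\mathbf{w}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[The price of periodicity]{The price of periodicity in infinite-horizon problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for small discount rates, the optimal cost of $T$-periodic trajectories for a non periodic Lagrangian. In a stationary ergodic environment this cost follows, almost surely and for most $T$, a deterministic profile which is a nilfunction of $T$. Polynomial phases of every degree occur in such profiles, and an approximate description survives without stationarity. We then prove that periodic trajectories do better than all steady states as soon as some trajectory does, even when the period is a small fraction of the discount horizon. This criterion is equivalent to Szemer\'edi's theorem.
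\end{abstract}
\maketitle

\noindent
MSC 2020: 49N20, 37A44, 11B30.\\
Key words: infinite-horizon variational problem, periodic trajectory, properness, nilsequence.

\section{Introduction}

This paper measures what is lost, and what can still be gained, when a non periodic model is optimized over periodic trajectories.

Blot, Bouadi and Nazaret \cite{BBN} proposed to reconcile discounting with equity between generations by making every generation follow the same plan. If $T$ is the lifespan of a generation and $r$ the discount rate, this leads to the problem
\begin{equation}\label{Model}
V(r,T)=\inf\Big\{r\int_0^{+\infty}e^{-rt}L(t,x(t),x'(t))\,dt\ :\ x \text{ is $T$-periodic},\ x(0)=0\Big\}.
\end{equation}
They reduced it to a problem on $[0,T]$ for the averaged Lagrangian
\begin{equation}\label{Averaging}
(1-q)\sum_{k\ge0}q^kL(t+kT,x,v),\qquad q=e^{-rT},
\end{equation}
and deduced the existence of solutions. To judge the proposal one must know how much the constraint costs, how this cost depends on $T$, and whether a periodic plan can do any better than a steady state. The last question, called \emph{properness}, is the basic one of optimal periodic control \cite{Co}.
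\medskip

We answer these questions as $r\to0$, for Lagrangians driven by a stationary ergodic environment $\omega$. No convexity or mixing is assumed. Two numbers frame the problem: the long-run cost $\lambda_*$ without constraint, and the long-run cost $\bar\lambda\ge\lambda_*$ of the autonomous mean Lagrangian, which is what one pays by ignoring the fluctuations of the environment. The first main result is that, almost surely,
\[
\lim_{r\to0,\ R\to\infty}\ \frac1R\int_0^R\big|V(r,T,\omega)-\psi(e^{-rT},T)\big|\,dT=0,
\]
with no relation imposed between $r$ and $R$. The profile $\psi$ is deterministic, and $\psi(q,\cdot)$ is a \emph{nilfunction}, the analogue of an almost periodic function when tori are replaced by nilmanifolds. Almost periodic functions do not suffice: for a scalar problem with a uniformly convex cost of velocity, the profile can oscillate like a function of $\beta T^d$ modulo $1$, for any $d$.

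The second main result concerns the mean $\bar\psi(q)$ of $\psi(q,\cdot)$:
\[
\lambda_*<\bar\lambda\quad\Longleftrightarrow\quad \lambda_*<\bar\psi(q)<\bar\lambda\ \text{ for all }q\in(0,1).
\]
Thus, whenever the environment can be exploited at all, a plan common to all generations captures a definite part of the gain. The reason is that a manoeuvre repeated by each generation pays off when favourable dates form an arithmetic progression. The proof uses Szemer\'edi's theorem, and conversely that theorem follows from the statement, applied to a storage problem with transaction costs.
\medskip

Earlier work on these questions concerns autonomous problems. Colonius and Kliemann \cite{CK} obtain nearly optimal periodic solutions under a controllability condition, and Artstein and Bright \cite{AB} show that periodic optimization suffices in the plane. In both papers the period is free. Properness is classically tested by the second order frequency criterion of \cite{BFG}. We know of no previous result on the size of \eqref{Model} for a general non periodic $L$. On the ergodic side we rely on the theorem of Bergelson, Host and Kra \cite{BHK} on multiple correlations, in the form given by Leibman \cite{Le}, and on a pointwise theorem of Huang, Shao and Ye \cite{HSY}. Two difficulties remain after these results. First, \eqref{Model} sees a single realization of the environment, during a time comparable to $T$. Second, the gain provided by multiple recurrence is far smaller than the error made by cutting trajectories into pieces. They are overcome in Lemmas \ref{quenched} and \ref{surgery}.
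\medskip

The paper is organized as follows. Section 2 contains the hypotheses and the results that we quote. In Section 3 we reduce the averaged problem to windows of bounded length. Section 4 gives the profile (Theorem \ref{profile}) and its counterpart without stationarity (Theorem \ref{determ}). In Section 5 we prove the properness criterion (Theorem \ref{proper}) and characterize the periods for which the constraint costs nothing (Theorem \ref{free}). Section 6 shows that polynomial phases and Szemer\'edi's theorem cannot be avoided.

\section{Notation and Preliminaries}

Let $(\tau_t)_{t\in\R}$ be a continuous flow on a compact metric space $\Omega$, and $P$ an ergodic invariant probability, with expectation $\E$. Let $X\subset\R^n$ be closed and convex with $0\in X$, let $\alpha\ge1$, and put $g(x,v)=1+|x|^\alpha+|v|^\alpha$. A continuous function $L:\Omega\times X\times\R^n\to\R$ is \emph{admissible} if
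\begin{itemize}
\item[(H1)] $c_0g-c_1\le L\le c_1g$ for some $c_0,c_1>0$;
\item[(H2)] $\omega\mapsto L(\omega,\cdot,\cdot)/g$ is continuous for the uniform norm.
\end{itemize}
In proofs we make an increasing affine change of $L$, so that
\[
g\le L\le\Lambda g .
\]
Trajectories are locally $W^{1,\alpha}$ with values in $X$. A \emph{loop} on an interval is a trajectory vanishing at both ends. We write $V(r,T,\omega)$ for the value \eqref{Model} with Lagrangian $L(\tau_t\omega,x,v)$, and $V(r,\infty,\omega)$ for the value without periodicity constraint.

Any $L(t,x,v)$ satisfying (H1), such that $t\mapsto L(t,\cdot,\cdot)/g$ is uniformly continuous with relatively compact range, has this form: take for $\Omega$ the closure of its translates. Stationarity enters only through statements valid for $P$-a.e. $\omega$.

We put
\[
A_H\varphi=\frac1H\int_0^H\varphi\circ\tau_s\,ds,\qquad \langle\varphi\rangle_r=r\int_0^{+\infty} e^{-rt}\varphi(\tau_t\omega)\,dt .
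\]
By Birkhoff's theorem a.e. $\omega$ is \emph{generic}, meaning that $\langle\varphi\rangle_r\to\E\varphi$ as $r\to0$ for all $\varphi\in C(\Omega)$.

The flow acts diagonally on the sequences $\w=(w_k)_{k\ge0}\in\Omega^\N$. A \emph{joining} is an invariant probability on $\Omega^\N$ with all marginals equal to $P$. The environments met by the successive generations form the sequence $\omega^T=(\tau_{kT}\omega)_{k\ge0}$, whose law $\Delta_T$ is a joining. For $F\in C(\Omega^\N)$ we put $c_F(T)=\int F\,d\Delta_T$. By compactness, $(s,T)\mapsto F(\tau_s\omega^T)$ is uniformly continuous, uniformly in $\omega$. Finite sums of \emph{tensor products} $\prod_{k<K}f_k(w_k)$, with $f_k\in C(\Omega)$, are dense in $C(\Omega^\N)$.
\medskip

A \emph{nilmanifold} is the quotient $G/\Gamma$ of a connected, simply connected nilpotent Lie group by a discrete cocompact subgroup. Let $F\in C(G/\Gamma)$, $\zeta\in G$ and $z\in G/\Gamma$. The map $t\mapsto F(\zeta^tz)$ is a \emph{basic nilsequence} on $\Z$ and a \emph{basic nilfunction} on $\R$. On $\Z^d$ one uses $d$ commuting elements. Uniform limits of these are \emph{nilsequences} and \emph{nilfunctions}. Disconnected groups would give the same sequences (see the proof of \cite[Lemma 2.1]{Le}).

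A bounded sequence, or a bounded uniformly continuous function, is \emph{null} if the averages of its modulus over boxes tend to $0$ as all the sides tend to infinity, uniformly in the position of the box. Nilsequences and nilfunctions have a mean in the same uniform sense. By uniform continuity, the restriction of a null function to $t+h\Z$ is null.

We shall use the following results. In (A) and (B), $\theta$ is an invertible measure preserving map of a standard probability space, and the $f_k$ are finitely many bounded measurable functions.
\begin{itemize}
\item[(A)] \cite[Theorem 0.1, Lemmas 2.2 and 2.3]{Le}. If the $p_k:\Z^d\to\Z$ are linear, then $j\mapsto\int\prod_kf_k\circ\theta^{p_k(j)}$ is the sum of a nilsequence and a null sequence. Moreover $\|\phi\|_\infty\le\|\phi+e\|_\infty$ whenever $\phi$ is a nilsequence and $e$ is null.
\item[(B)] \cite[Theorem B]{HSY}. The averages $N^{-2}\sum_{0\le i,j<N}\prod_kf_k\circ\theta^{i+kj}$ converge a.e. This is stated there for ergodic $\theta$, and the general case follows by ergodic decomposition.
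\item[(C)] \cite{Sz}. Given $K$ and $p>0$, there is $N$ such that every subset of $\{1,\dots,N\}$ with at least $pN$ elements contains an arithmetic progression of $K$ distinct terms.
\item[(D)] Let $K\ge2$ and $\beta:\{1,\dots,N\}\to[-1,1]$, and let $\|\beta\|_{U^K}$ be its Gowers norm, normalized as in \cite{GTZ}. If $|u_k|\le1$, then
\[
\Big|N^{-2}\sum_{1\le i,j\le N}\beta(j)\prod_{k<K}u_k(i+kj)\Big|\le C_K\|\beta\|_{U^K}.
\]
This is the generalized von Neumann inequality of Green and Tao, see \cite[Theorem 2.3]{GW}, in a cyclic group of prime order comparable to $N$. Furthermore \cite{GTZ}, for given $K$ and $\ve>0$ there are $c>0$, a nilmanifold, and a compact family of continuous functions $F$ on it with $|F|\le1$, such that $\|\beta\|_{U^K}\ge\ve$ implies $|N^{-1}\sum_j\beta(j)F(\zeta^jz)|\ge c$ for some $F$, $\zeta$, $z$.
\end{itemize}

\section{The averaged problem on long periods}

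\subsection{Reduction to bounded windows}

Let $\MM$ be the compact set of probabilities on $\Omega$, on which the flow acts. We identify $\omega$ with its Dirac mass $[\omega]$, and we put $L(m,x,v)=\int L(\cdot,x,v)\,dm$ for $m\in\MM$. For $0\le q<1$ let
\[
m_q(\w)=(1-q)\sum_{k\ge0}q^k[w_k].
\]
The averaged Lagrangian \eqref{Averaging} is then $L(\tau_tm_q(\omega^T),x,v)$. For $S>0$ define
\[
\Phi_S(m)=\inf\Big\{\frac1S\int_0^SL(\tau_sm,y,y')\,ds\ :\ y\text{ is a loop on }[0,S]\Big\}\in[1,\Lambda].
\]
This function is concave. Since $g\le L$, we have
\begin{equation}\label{cont}
\sup_{0\le s\le S}|L(\tau_sm,\cdot,\cdot)-L(\tau_sm',\cdot,\cdot)|\le\ve g\ \Longrightarrow\ |\Phi_S(m)-\Phi_S(m')|\le\ve\Lambda .
\end{equation}
The functions $L(\cdot,x,v)/g(x,v)$ form a relatively compact subset of $C(\Omega)$ by (H2), so $\Phi_S$ is continuous on $\MM$.

The next lemma rests on a cut-off argument familiar in homogenization; compare \cite{DM}.

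\begin{lemma}\label{local}
Let $r\ge0$ and $T>0$, with $T=\infty$ allowed if $r>0$. Let $\rho$ be the probability density on $[0,T)$ proportional to $e^{-rs}$. Let $U(m)$ be the infimum of $\int_0^T\rho(s)L(\tau_sm,x,x')\,ds$ over the trajectories with $x(0)=0$, and $x(T)=0$ if $T<\infty$. There is $C_0=C_0(\alpha,\Lambda)$ such that, for $S\ge2$,
\[
\Big|U(m)-\int_0^T\rho(s)\Phi_S(\tau_sm)\,ds\Big|\le C_0\Big(\frac1S+S\Big(r+\frac1T\Big)\Big).
\]
\end{lemma}

\begin{proof}
Put $\eta=r+1/T$, so that $\rho\le\eta$. We may assume $S\eta\le1/2$. For $u\in[0,S)$ consider the windows $[t,t+S]\subset[0,T]$ with $t\in u+S\Z$, and put $\Sigma(u)=\sum_tS\rho(t)\Phi_S(\tau_tm)$. The average of $\Sigma(u)$ over $u$ is $\int_0^{T-S}\rho(s)\Phi_S(\tau_sm)\,ds$, which is within $\Lambda S\eta$ of the integral in the statement.

Take nearly optimal loops on the windows, and $x=0$ on the remaining set, whose length is at most $2S$. As $\rho$ is nonincreasing, we get $U(m)\le\Sigma(u)+2\Lambda S\eta$.

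Conversely, let $x$ have cost $J\le\Lambda$. Put $\chi_u=\min(1,\operatorname{dist}(\cdot,u+S\Z))$ and $y=\chi_ux$. Then $y$ is a loop on each window, so its cost is at least $e^{-rS}\Sigma(u)$. We have $|y|\le|x|$ and $|y'|\le|x|+|x'|$, hence
\begin{equation}\label{cut}
L(\tau_sm,y,y')\le2^\alpha\Lambda\,g(x,x').
\end{equation}
For fixed $s$, the proportion of $u$ with $\chi_u(s)<1$ is $2/S$. The cost of $y$, averaged over $u$, is therefore at most $J(1+2^{\alpha+1}\Lambda/S)$. Averaging the two bounds on $\Sigma(u)$ ends the proof.
\end{proof}

By the reduction of \cite{BBN}, that is by splitting $\R_+$ into periods,
\begin{equation}\label{reduction}
V(r,T,\omega)=U(m_q(\omega^T)),\qquad q=e^{-rT}.
\end{equation}

\subsection{Long-run values}

Let $m$ be a random element of $\MM$ whose law is invariant under the flow. Lemma \ref{local} with $r=0$ gives $|\E\Phi_T(m)-\E\Phi_S(m)|\le C_0(1/S+S/T)$. So $\lambda(m)=\lim_{S\to\infty}\E\Phi_S(m)$ exists, and
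\begin{equation}\label{rate}
|\lambda(m)-\E\Phi_S(m)|\le C_0/S\qquad(S\ge2).
\end{equation}
We define
\[
\lambda_*=\lambda([\omega]),\qquad\bar\lambda=\lambda(P),\qquad\lambda_q(\nu)=\lambda(m_q(\w)),
\]
where $\omega$ has law $P$ and $\w$ has law a joining $\nu$.

\begin{proposition}\label{values}
We have $\lambda_*\le\lambda_q(\nu)\le\bar\lambda\le\inf_{x\in X}L(P,x,0)$. For generic $\omega$, $V(r,\infty,\omega)\to\lambda_*$ as $r\to0$. Finally, $\E V(r,T,\cdot)-\lambda_{e^{-rT}}(\Delta_T)\to0$ as $r\to0$ and $T\to\infty$.
\end{proposition}

\begin{proof}
Concavity gives $\E\Phi_S(\omega)\le\int\Phi_S\circ m_q\,d\nu\le\Phi_S(P)$. For the third inequality, go to $x$ in unit time, stay there, and return. The other assertions follow from Lemma \ref{local}, \eqref{reduction} and \eqref{rate}, letting $S\to\infty$ last.
\end{proof}

\section{Asymptotic results for Problem \eqref{Model}}

We begin with two lemmas on the environment. The first one carries (A) over to continuous time. The shift of $\Omega^\N$ is denoted by $\sigma$.

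\begin{lemma}\label{joinings}
There is a unique family of $\sigma$-invariant joinings $(\nu_T)_{T\in\R}$ such that, for every $F\in C(\Omega^\N)$, the function $n_F(T)=\int F\,d\nu_T$ is a nilfunction and $c_F-n_F$ is null. If the flow is weakly mixing, then $\nu_T=P^{\otimes\N}$.
\end{lemma}

\begin{proof}
By restriction to the sets $t+\Z$, the inequality in (A) holds for functions on $\R$. Hence the sum of the spaces of nilfunctions and of null functions is direct and closed, and the projection on the first one has norm $1$.

Let us show that $c_F$ lies in this sum. We may assume that $F$ is a tensor product. The function $c_F$ is the uniform limit of its piecewise affine interpolants on $h\Z$ as $h\to0$, and (A) applies to $j\mapsto c_F(jh)$. The interpolant of a null sequence is null. The interpolant of a basic nilsequence $\phi(\zeta^jz)$ at a point $t$ with fractional part $u$ is
\[
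(1-u)\,\phi(\zeta^{-u}\zeta^tz)+u\,\phi(\zeta^{1-u}\zeta^tz).
\]
This is a continuous function of $(\zeta^tz,\ t\bmod1)\in G/\Gamma\times\R/\Z$, hence a basic nilfunction.

Let $n_F$ be the projection of $c_F$. The linear form $F\mapsto n_F(T)$ has norm $1$ and sends $1$ to $1$, so it is a probability $\nu_T$. It is a $\sigma$-invariant joining, because $c_{F\circ\tau_s}=c_{F\circ\sigma}=c_F$, and $c_F=\E f$ when $F(\w)=f(w_k)$.

In the weakly mixing case, $c_F(jh)$ tends in density to $\int F\,dP^{\otimes\N}$ for each $h\ne0$ and each tensor product $F$ \cite[Chapter 4]{Fu}. The nilsequence $n_F(jh)-\int F\,dP^{\otimes\N}$ is then null, hence zero.
\end{proof}

The second lemma says that, for most $T$, one realization of the environment already displays the statistics of $\Delta_T$ during the first generation.

\begin{lemma}\label{quenched}
For a.e. $\omega$ and every $F\in C(\Omega^\N)$,
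\[
\lim_{R\to\infty}\frac1{R^2}\int_0^R\ \sup_{0\le H\le R}\Big|\int_0^H\big(F(\tau_s\omega^T)-c_F(T)\big)\,ds\Big|\,dT=0 .
\]
\end{lemma}

\begin{proof}
By separability it suffices to treat one tensor product $F$, with $|F|\le1$. The map $\theta=\tau_h$ is ergodic for all but countably many $h$ \cite{PS}. Fix such an $h>0$. With sums starting at $0$, put
\[
F_j(\omega)=F(\omega^{jh}),\qquad F_{j,M}=\frac1M\sum_{l<M}F_j\circ\theta^l,\qquad
Z_{M,N}=\frac1{N^2}\sum_{i,j<N}\big(F_{j,M}\circ\theta^i-\E F_j\big)^2 .
\]

\textbf{Step 1: $Z_{M,N}$ tends a.e. to a constant $z_M$ as $N\to\infty$.}
Since $P$ is invariant, $Z_{M,N}(\omega)$ is the integral, against $dP(\omega')\,dP(\omega'')$, of
\[
\frac1{N^2}\sum_{i,j<N}\big(F_{j,M}(\theta^i\omega)-F_j(\theta^i\omega')\big)\big(F_{j,M}(\theta^i\omega)-F_j(\theta^i\omega'')\big).
\]
This is a finite linear combination of averages of type (B) for $\theta\times\theta\times\theta$. By Fubini's theorem and dominated convergence, $Z_{M,N}$ converges a.e. The limit is $\theta$-invariant, so it equals the constant $z_M=\lim_N\E Z_{M,N}$.

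\textbf{Step 2: $z_M\to0$.}
We exchange two Ces\`aro limits, in the manner of \cite{BL}. Let
\[
\gamma(j,l)=\E(F_j\cdot F_j\circ\theta^l)-(\E F_j)^2 .
\]
By (A), applied to $\theta$ and to $\theta\times\theta$, the averages of $\gamma$ over rectangles of $\Z^2$ tend to a limit $\bar\gamma$ when both sides tend to infinity, uniformly in the position. For each fixed $j$, ergodicity gives $M^{-1}\sum_{l<M}\gamma(j,l)\to0$. Using rectangles $[0,N)\times[0,M_N)$ with $M_N$ large enough, we find $\bar\gamma=0$. Now
\[
\E Z_{M,N}=\frac1M\sum_{l'<M}\ \frac1{NM}\sum_{j<N,\ l<M}\gamma(j,l-l')
\]
is a mean of averages over rectangles with sides $N$ and $M$. Hence $z_M\to0$.

\textbf{Step 3.} For $N'\le N$ we have
\[
\Big|\sum_{i<N'}(F_j\circ\theta^i-\E F_j)\Big|\le\sum_{i<N}|F_{j,M}\circ\theta^i-\E F_j|+2M .
\]
The Cauchy--Schwarz inequality and the first two steps give, a.e.,
\[
\lim_{N\to\infty}\frac1{N^2}\sum_{j<N}\max_{N'\le N}\Big|\sum_{i<N'}(F_j\circ\theta^i-\E F_j)\Big|=0 .
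\]
Rounding $s$ and $T$ down to $h\Z$ changes $F(\tau_s\omega^T)-c_F(T)$ by an amount which tends to $0$ with $h$, uniformly in $s$, $T$, $\omega$. We conclude by letting $h\to0$ along a sequence.
\end{proof}

We can now state the first main result. The \emph{profile} of $L$ is the function
\[
\psi(q,T)=\lambda_q(\nu_T).
\]

\begin{theorem}\label{profile}
Let $L$ be admissible.
\begin{itemize}
\item[(i)] For each $q\in[0,1)$, $\psi(q,\cdot)$ is a nilfunction, and $T\mapsto\lambda_q(\Delta_T)-\psi(q,T)$ is null. Moreover $\psi$ is continuous in $q$, uniformly in $T$.
\item[(ii)] For all $\omega$ in a set of full measure which does not depend on $L$,
\[
\lim_{r\to0,\ R\to\infty}\ \frac1R\int_0^R\big|V(r,T,\omega)-\psi(e^{-rT},T)\big|\,dT=0 .
\]
\item[(iii)] If the flow is weakly mixing, then $\psi(q,T)=\lambda_q(P^{\otimes\N})$, the value obtained when the generations live in independent environments.
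\end{itemize}
\end{theorem}

\begin{proof}
Fix $S\ge2$ and put $F_q=\Phi_S\circ m_q$. The map $q\mapsto F_q$ is continuous from $[0,1)$ to $C(\Omega^\N)$. By \eqref{rate}, $\psi(q,T)$ and $\lambda_q(\Delta_T)$ are within $C_0/S$ of $n_{F_q}(T)$ and $c_{F_q}(T)$ respectively. As $S$ is arbitrary, (i) and (iii) follow from Lemma \ref{joinings}.

For (ii), let $\omega$ be generic and satisfy Lemma \ref{quenched}. With $q=e^{-rT}$, put
\begin{equation}\label{W}
W(T)=\int_0^T\rho(s)F_q(\tau_s\omega^T)\,ds,\qquad n(T)=\int F_q\,d\nu_T .
\end{equation}
By Lemma \ref{local} and \eqref{reduction}, it suffices to prove that $R^{-1}\int_0^R|W-n|\to0$ for each fixed $S$. We fix $0<a<b$ and split the integral into three ranges.

\medskip
\textbf{The case $rT>b$.}
The density $\rho$ is at distance $2q$ from $re^{-rs}$ in $L^1(\R_+)$, and $F_0(\w)=\Phi_S(w_0)$. Hence
\[
|W-n|\le2\|F_q-F_0\|_\infty+2\Lambda q+|\langle\Phi_S\rangle_r-\E\Phi_S| .
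\]
The last term tends to $0$ with $r$, and the others are small when $b$ is large.

\medskip
\textbf{The case $a\le rT\le b$.}
This range is empty unless $R\ge a/r$. Here $\rho$ is nonincreasing and $\rho(0)\le r(1+1/a)$. For a fixed $F\in C(\Omega^\N)$, the second mean value theorem gives
\[
\Big|\int_0^T\rho(s)F(\tau_s\omega^T)\,ds-c_F(T)\Big|\le r\Big(1+\frac1a\Big)\sup_{H\le T}\Big|\int_0^H\big(F(\tau_s\omega^T)-c_F(T)\big)ds\Big| .
\]
By Lemma \ref{quenched} on $[0,b/r]$, the integral of this quantity over the range is $o(1/r)$. The same holds for $|c_F-n_F|$. The set $\{F_q:e^{-b}\le q\le e^{-a}\}$ is compact, so a finite net of it shows that the integral of $|W-n|$ over the range is $o(1/r)=o(R)$.

\medskip
\textbf{The case $rT<a$.}
Put $R'=\min(R,a/r)$, which tends to infinity. We show that $W$ and $n$ are both close to $\Phi_S(P)$ in mean over $[0,R']$. Since $\Phi_S$ is bounded and continuous at $P$, for each $\ve>0$ there are finitely many $f_i\in C(\Omega)$ with $\E f_i=0$ and
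\begin{equation}\label{nearP}
|\Phi_S(m)-\Phi_S(P)|\le\ve+\sum_i\Big(\int f_i\,dm\Big)^2\qquad(m\in\MM).
\end{equation}
So it suffices to bound the two quantities \eqref{W} with $F_q$ replaced by $Q(\w)=(\int f\,dm_q(\w))^2$, where $\E f=0$ and $|f|\le1$. Let $G(\w)=(M^{-1}\sum_{k<M}f(w_k))^2$. By the mean ergodic theorem,
\begin{equation}\label{meanG}
\text{the mean of $c_G$, hence of $n_G$, is }\E f^2/M .
\end{equation}
For $j<M$, the measures $m_q(\w)$ and $m_q(\sigma^j\w)$ differ in norm by at most $2(1-q^j)\le2Ma$. Jensen's inequality then yields
\[
Q\le(1-q)\sum_{k\ge0}q^k\,G\circ\sigma^k+4Ma .
\]
Thus $\int Q\,d\nu_T\le n_G(T)+4Ma$, which is controlled by \eqref{meanG}. Since $\sigma\omega^T=\tau_T\omega^T$, we also get
\[
\int_0^T\rho(s)Q(\tau_s\omega^T)\,ds\le\frac1M+\frac2{M^2}\sum_{i<j<M}\langle f\circ\tau_{iT}\cdot f\circ\tau_{jT}\rangle_r+4Ma .
\]
Note that $|\langle\varphi\circ\tau_u\rangle_r-\langle\varphi\rangle_r|\le2ru\|\varphi\|_\infty$ for $u\ge0$. Shifting by $iT$, we see that the mean over $T\in[0,R']$ of the term $(i,j)$ is at most $\langle|A_{H'}f|\rangle_r+2Ma$, where $H'=(j-i)R'$. For fixed $H$ we have $|A_{H'}f|\le A_{H'}|A_Hf|+2H/H'$. As $rH'\le Ma$, a second shift bounds this mean by
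\[
\langle|A_Hf|\rangle_r+2H/H'+4Ma .
\]
This tends to $\E|A_Hf|+4Ma$, and $\E|A_Hf|\to0$ as $H\to\infty$. Both quantities therefore have upper limit at most $1/M+8Ma$ in mean over $[0,R']$. With $M=\lceil a^{-1/2}\rceil$, this tends to $0$ with $a$.

Letting $a\to0$ and $b\to\infty$, and then $\ve\to0$, ends the proof.
\end{proof}

The next theorem uses no invariant measure and holds for \emph{every} $\omega$. The nilsequence now depends on $r$ and $\omega$, but its complexity does not. The passage from a bound by Gowers norms to an approximation by nilsequences follows ideas of \cite{Fr,Go}.

\begin{theorem}\label{determ}
Let $L$ be admissible and $\ve,b>0$. There are $r_0,h>0$, a nilmanifold $G/\Gamma$ and a compact set $\mathcal F\subset C(G/\Gamma)$ with the following property. For every $\omega\in\Omega$ and $0<r\le r_0$, there are $F\in\mathcal F$, $\zeta\in G$ and $z\in G/\Gamma$ such that
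\[
\frac rb\int_0^{b/r}\big|V(r,T,\omega)-F(\zeta^{\lfloor T/h\rfloor}z)\big|\,dT\le\ve .
\]
\end{theorem}

\begin{proof}
It suffices to obtain an absolute multiple of $\ve$. Put $R=b/r$. By Lemma \ref{local} we can fix $S$ so that, for small $r$, $V$ is within $\ve$ of the function $W$ of \eqref{W} in mean over $[0,R]$. We have
\[
W(T)=\frac1R\int_0^R\Psi\Big(\frac sR,\frac TR,\tau_s\omega^T\Big)ds,\qquad
\Psi(u,t,\cdot)=1_{u<t}\,\frac{be^{-bu}}{1-e^{-bt}}\,F_{e^{-bt}} .
\]
The function $\Psi$ lies in $L^1([0,1]^2;C(\Omega^\N))$ and does not depend on $r$ or $\omega$. By the Stone--Weierstrass theorem it is within $\ve$, in this space, of a finite sum of products $\phi_0(u)\phi_1(u+t)\prod_{k<K}f_k(w_k)$ with continuous factors and $K\ge2$. This substitution changes $W$ by at most $\ve$ in mean.

The new integrand is uniformly continuous in $(s,T)$, uniformly in $\omega$ and $R\ge1$. Take $h$ small and $N=\lfloor R/h\rfloor$. For small $r$, and up to a further error $\ve$, we may replace the integral by a Riemann sum $D(\lfloor T/h\rfloor)$. Here $D(j)$ is the sum of a fixed number of terms $N^{-1}\sum_{i=1}^N\prod_{k<K}u_k(i+kj)$ with uniformly bounded $u_k$. Write $(D\mid\beta)=N^{-1}\sum_{j=1}^ND(j)\beta(j)$. By (D), there is $C$ independent of $r$ and $\omega$ such that $|D|\le C$ and $|(D\mid\beta)|\le C\|\beta\|_{U^K}$ whenever $|\beta|\le1$.

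Apply the second part of (D) with threshold $\ve/C$. Let $\mathcal C$ be the convex hull of the resulting sequences $\pm(C/c)F(\zeta^jz)$. Whether $\|\beta\|_{U^K}$ is below or above the threshold, we have
\[
(D\mid\beta)\le\ve+\sup_{\phi\in\mathcal C}(\phi\mid\beta)\qquad(|\beta|\le1).
\]
By the Hahn--Banach theorem, $D$ is within $2\ve$ in mean of some $\phi\in\mathcal C$. Draw $J$ independent terms from the convex combination defining $\phi$. The expected mean distance from their average to $\phi$ is at most $(C/c)J^{-1/2}$, which is less than $\ve$ for a fixed large $J$. These averages are basic nilsequences on the $J$-th power of the nilmanifold, given by functions in a fixed compact set.
\end{proof}

\section{Necessary and sufficient conditions of properness and of optimality}

Periodic plans cannot be shown to beat $\bar\lambda$ through \eqref{rate} alone, because the gain on windows of length $S$ may be much smaller than $1/S$. We instead modify a nearly optimal plan of the mean model, and do so only at favourable dates. The cutting errors are then multiplied by the same small probability as the gain.

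\begin{lemma}\label{surgery}
Let $\delta>0$ and $q_0<1$. There are $K\ge2$ and $p>0$, independent of $P$, with the following property. If $\bar\lambda-\lambda_*\ge\delta$, there is a Borel set $B$ with $P(B)\ge p$ such that, for every joining $\nu$ and every $q\le q_0$,
\[
\lambda_q(\nu)\le\bar\lambda-\frac\delta8\,\nu\{w_0,\dots,w_{K-1}\in B\}.
\]
\end{lemma}

\begin{proof}
Put $\ve=\delta/(48\Lambda)$, $C_1=C_0+1+2^{\alpha+1}\Lambda^2$ and $S=\max(2,8C_1/\delta)$. Choose $K\ge2$ with $\Lambda q_0^K\le\ve$. Choose a Borel partition $B_1,\dots,B_M$ of $\Omega$ and points $o_i$ such that
\begin{equation}\label{cells}
|L(\tau_s\omega,\cdot,\cdot)-L(\tau_so_i,\cdot,\cdot)|\le\ve g\qquad(\omega\in B_i,\ 0\le s\le S).
\end{equation}
Put $p=\delta/(4M\Lambda^2)$. Let $y_i$ be a loop on $[0,S]$ whose action $J_i=\int_0^SL(\tau_so_i,y_i,y_i')\,ds$ is at most $\min(S\Phi_S(o_i)+1,\ S\Lambda)$.

For large $H$, take a loop $x$ on $[0,H]$ whose mean action $e_H=H^{-1}\int_0^HL(P,x,x')$ is at most $\min(\Phi_H(P)+1/H,\ \Lambda)$, and extend it periodically. Then $e_H\to\bar\lambda$, and the mean of $g(x,x')$ is at most $\Lambda$.

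For $a\in\R$ let $I_a=[a,a+S]$ and $I_a'=[a-1,a+S+1]$. The \emph{$i$-th modification at $a$} replaces $x(t)$ by $y_i(t-a)$ on $I_a$, and by $\operatorname{dist}(t,I_a)\,x(t)$ on $I_a'\setminus I_a$. Define
\begin{multline*}
D_i(a)=\int_{I_a}L(\tau_{t-a}o_i,x,x')\,dt-J_i\\
-2\ve\Big(\int_{I_a}g(x,x')\,dt+S\Lambda\Big)-2^\alpha\Lambda\int_{I_a'\setminus I_a}g(x,x')\,dt .
\end{multline*}
Consider the event
\begin{equation}\label{event}
\tau_aw_0,\ \dots,\ \tau_aw_{K-1}\in B_i .
\end{equation}
On this event, $L(\tau_tm_q(\w),\cdot,\cdot)$ is within $2\ve g$ of $L(\tau_{t-a}o_i,\cdot,\cdot)$ for $t\in I_a$. Together with the estimate \eqref{cut} on $I_a'\setminus I_a$, this shows that the modification changes the action for $m_q(\w)$ by at most $-D_i(a)$.

Let $d_i$ be the mean of the $H$-periodic function $D_i$; clearly $d_i\le S\Lambda^2$. From \eqref{cells}, \eqref{cont} and \eqref{rate} we get, for $0\le s\le S$,
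\[
\sum_iP(B_i)L(\tau_so_i,\cdot,\cdot)\ge L(P,\cdot,\cdot)-\ve g,\qquad
\sum_iP(B_i)J_i\le S\lambda_*+S\ve\Lambda+C_0+1 .
\]
Therefore, for $H$ large,
\[
\sum_iP(B_i)\,d_i\ge S(e_H-\lambda_*-6\ve\Lambda)-C_1\ge S\delta/2 .
\]
The cells with $P(B_i)<p$ contribute at most $S\delta/4$. So some $i$ satisfies $P(B_i)\ge p$ and $d_i\ge S\delta/4$. We keep a sequence $H\to\infty$ along which this $i$ is constant, and put $B=B_i$.

Now fix $\nu$ and $q\le q_0$. The probability $\pi$ of \eqref{event} does not depend on $a$. Let $N$ be an integer and $u\in[0,S+2)$. Consider the $a\in u+(S+2)\Z$ with $I_a'\subset[0,NH]$, and modify $x$ at each of those for which \eqref{event} holds. The result is a loop on $[0,NH]$. Since the marginals of $\nu$ are $P$, the expected action of $x$ itself is $NHe_H$. Thus
\[
NH\int\Phi_{NH}\circ m_q\,d\nu\le NHe_H-\pi\sum_aD_i(a).
\]
Averaging over $u$ and letting $N\to\infty$, we obtain
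\[
\lambda_q(\nu)\le e_H-\frac{\pi d_i}{S+2}\le e_H-\frac{\pi\delta}8 .
\]
It remains to let $H\to\infty$.
\end{proof}

Here is the second main result. Recall that $\bar\psi(q)$ is the mean of $\psi(q,\cdot)$. By Theorem \ref{profile} it is also the mean of $T\mapsto\lambda_q(\Delta_T)$.

\begin{theorem}\label{proper}
Let $L$ be admissible.
\begin{itemize}
\item[(i)] If $\lambda_*=\bar\lambda$, then $\psi\equiv\lambda_*$. Otherwise $\lambda_*<\bar\psi(q)<\bar\lambda$ for every $q\in(0,1)$.
\item[(ii)] For $\delta>0$ and $q_0<1$ there is $c=c(\delta,q_0)>0$, independent of $P$, such that $\bar\lambda-\lambda_*\ge\delta$ implies $\bar\psi(q)\le\bar\lambda-c$ for all $q\le q_0$.
\item[(iii)] Suppose $\bar\lambda-\lambda_*\ge\delta$, and let $0<a<b$ and $c=c(\delta,e^{-a})$. For a.e. $\omega$, the proportion of periods $T\in[a/r,b/r]$ such that
\[
V(r,T,\omega)\le\bar\lambda-c/2
\]
has a positive lower limit as $r\to0$.
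\end{itemize}
\end{theorem}

\begin{proof}
We first prove (ii), using the averaging argument of Varnavides \cite{Va}. Take $K$, $p$, $B$ from Lemma \ref{surgery}, and $N$ from (C) for $K$ and $p/2$. Put
\[
I(T)=P\{\omega:\tau_{kT}\omega\in B\text{ for all }k<K\}.
\]
For each $t>0$, the set $\{1\le j\le N:\tau_{jt}\omega\in B\}$ has expected size at least $pN$. With probability at least $p/2$ it has at least $pN/2$ elements, and then it contains a progression of length $K$. Summing over the first term and the difference $l$ of this progression gives $p/2\le N\sum_{l=1}^NI(lt)$. We integrate over $t\in[0,R/N]$ and obtain
\[
\frac1R\int_0^RI(T)\,dT\ge\frac p{2N^3}.
\]
Lemma \ref{surgery} with $\nu=\Delta_T$ gives (ii), with $c=\delta p/(16N^3)$.

Next we prove (i). In view of Proposition \ref{values} and (ii), it remains to show that $\bar\psi(q)>\lambda_*$ when $\delta=\bar\lambda-\lambda_*>0$. Let $u_M(\w)=M^{-1}\sum_{k<M}[w_k]$ and $\kappa=M(1-q)q^{M-1}$. For a loop $y$ on $[0,S]$, the numbers
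\[
e_k=\frac1S\int_0^SL(\tau_sw_k,y,y')\,ds-\Phi_S(w_k)
\]
are nonnegative, so $(1-q)\sum_kq^ke_k\ge\kappa M^{-1}\sum_{k<M}e_k$. Take the infimum over $y$, integrate against $\Delta_T$, and let $S\to\infty$. This gives
\[
\lambda_q(\Delta_T)-\lambda_*\ge\kappa\,\big(\lambda(u_M(\omega^T))-\lambda_*\big).
\]
Now use \eqref{rate} with $C_0/S\le\delta/8$, then \eqref{nearP} with $\ve=\delta/8$, and \eqref{meanG}. They show that, for $M$ large, the lower mean in $T$ of $\lambda(u_M(\omega^T))$ is at least $\bar\lambda-\delta/2$. Hence $\bar\psi(q)\ge\lambda_*+\kappa\delta/2$.

Finally, by Theorem \ref{profile}, the mean of $V(r,\cdot,\omega)$ over $[a/r,b/r]$ tends to
\[
\frac1{b-a}\int_a^b\bar\psi(e^{-t})\,dt\le\bar\lambda-c .
\]
Since $\bar\lambda-V\le\Lambda$, the lower limit in (iii) is at least $c/(2\Lambda)$.
\end{proof}

This settles the question of properness. Let $\lambda_s=\inf_xL(P,x,0)\ge\bar\lambda$ be the cost of the best steady state. If $\lambda_*=\lambda_s$, no trajectory does better in the limit, by Proposition \ref{values}. If $\lambda_*<\lambda_s$, then for any $b>0$, however small, a positive proportion of the periods $T\le b/r$ do better than $\lambda_s$ by a margin independent of small $r$. This follows from (iii) when $\lambda_*<\bar\lambda$, and from (i) and Theorem \ref{profile} when $\lambda_*=\bar\lambda$.
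\medskip

We turn to the periods for which nothing is lost. Let $\mu_f$ be the spectral measure of $f\in L^2(P)$. Let $\mu$ be a probability of maximal spectral type, so that a set is $\mu$-negligible exactly when it is negligible for all the $\mu_f$.

\begin{theorem}\label{free}
Let $r_j\to0$ and $T_j\to\infty$. The two following assertions are equivalent.
\begin{itemize}
\item[(i)] $\E V(r_j,T_j,\cdot)\to\lambda_*$ for every admissible Lagrangian.
\item[(ii)] The functions $Z_j(\xi)=(e^{i\xi T_j}-1)/(e^{r_jT_j}-1)$ tend to $0$ in $\mu$-measure.
\end{itemize}
\end{theorem}

\begin{proof}
Put $q_j=e^{-r_jT_j}$ and $m^j=m_{q_j}(\omega^{T_j})$. By Proposition \ref{values}, (i) means that $\lambda(m^j)\to\lambda_*$. The operator $f\mapsto\int f\,dm^j$ has the spectral multiplier
\[
\frac{1-q_j}{1-q_je^{i\xi T_j}}=\frac1{1-Z_j(\xi)}.
\]
If (ii) holds, then $\int f\,dm^j\to f$ in $L^2(P)$ for each $f\in C(\Omega)$. So $m^j\to[\omega]$ in probability, and (i) follows from \eqref{rate} and the continuity of $\Phi_S$.

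Conversely, let $f=A_hf_0$ with $f_0\in C(\Omega)$. Such functions are dense, and have a continuous derivative $\dot f$ along the flow. The Lagrangian $(x-f(\omega))^2+(v-\dot f(\omega))^2$ on $X=\R$ is admissible, and following $f(\tau_t\omega)$ shows that $\lambda_*=0$. Moreover $L(m,x,v)\ge\int f^2dm-(\int f\,dm)^2$. Since $\operatorname{Re}Z_j\le0$,
\[
\lambda(m^j)\ge\int\Big(1-\frac1{|1-Z_j|^2}\Big)d\mu_f\ge\int\frac{|Z_j|^2}{1+|Z_j|^2}\,d\mu_f .
\]
So (i) forces $Z_j\to0$ in $\mu_f$-measure for a dense set of $f$, which gives (ii).
\end{proof}

\noindent\textbf{Remark.}
When $r_jT_j$ tends to a limit in $(0,\infty)$, condition (ii) says that $(T_j)$ is a rigidity sequence: $f\circ\tau_{T_j}\to f$ for all $f\in L^2(P)$. Some flows are both rigid and weakly mixing. For these, if $\lambda_*<\bar\lambda$, the profile is independent of $T$ and larger than $\lambda_*$, while $\E V\to\lambda_*$ along $(T_j)$. So the mean over $T$ in Theorem \ref{profile} cannot be replaced by convergence along all large periods.

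\section{Sharpness of the results}

Both examples come from one scalar model. Let $\theta$ be a homeomorphism of a compact metric space $Y$ with an ergodic invariant probability, and let $f:Y\to[-1,1]$ be continuous. Let $(\Omega,\tau,P)$ be the suspension flow with roof $1$. Its points are pairs $(y,u)\in Y\times[0,1]$, with $(y,1)$ identified with $(\theta y,0)$. Fix a smooth function $\chi$ supported in $[0,1/4]$, odd about $1/8$, with $\max|\chi|=1$. Put $\xi(y,u)=f(y)\chi(u)$ and
\[
X=[-1,1],\qquad L(\omega,x,v)=\ell(v)-\xi(\omega)v .
\]
One may think of $x$ as a stock, of $\xi$ as a price signal, and of $\ell$ as a trading cost. We take $\ell$ even and convex, with quadratic growth and $\ell(0)=0$. We require its Legendre transform $\ell^*$ to be $C^1$, with $|(\ell^*)'|\le2$ on $[-1,1]$. Then $L$ is admissible, and $\bar\lambda=0$ since $\E\xi=0$.

Let $\Xi_T=(1-q)\sum_kq^k\,\xi\circ\tau_{kT}$. Young's inequality gives
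\begin{equation}\label{young}
\lambda_q(\Delta_T)\ge-\E\,\ell^*(\Xi_T),\quad\text{with equality if }T\in\Z .
\end{equation}
Indeed, for $T\in\Z$ the function $t\mapsto\Xi_T(\tau_t\omega)$ is a multiple of $\chi$ on each unit cell. The optimal velocity $(\ell^*)'(\Xi_T)$ is then odd about the point $1/8$ of the cell, so it integrates to a loop on that cell with values in $X$. The case $T=0$ gives $\lambda_*=-\E\,\ell^*(\xi)$.

The first example uses the affine skew products which are the standard source of polynomial phases in multiple correlations; see \cite{BHK}.

\begin{theorem}\label{phases}
Let $d\ge1$ and let $\beta$ be irrational. There is a model of the above form, with $\ell$ smooth and uniformly convex, such that for each $q\in(0,1)$
\[
\psi(q,T)=\Psi_q(\beta T^d)\qquad(T\in\Z),
\]
where $\Psi_q$ is a nonconstant continuous function on $\R/\Z$. In particular $\psi(q,\cdot)$ is not almost periodic if $d\ge2$.
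\end{theorem}

\begin{proof}
Take $\ell^*$ smooth and even, with second derivative in $[1,2]$, and equal to $\cosh-1$ on $[-1,1]$. On $Y=(\R/\Z)^d$ take
\[
\theta y=(y_1+\beta,\ y_2+y_1,\ \dots,\ y_d+y_{d-1}),\qquad f(y)=\cos2\pi y_d .
\]
The Haar measure is ergodic, and $(\theta^jy)_d=\sum_{l<d}\binom jly_{d-l}+\binom jd\beta$.

Let $T\ne0$ be an integer. Expand $\cosh$ in power series, and the cosines in exponentials. Then $\E\,\ell^*(\Xi_T)$ is a sum over the tuples $(k_i,s_i)$ of positive even length, with $k_i\in\N$ and $s_i=\pm1$, of the terms
\[
\int_Y\exp\Big(2\pi\mathrm i\sum_is_i(\theta^{k_iT}y)_d\Big)dy ,
\]
with positive summable coefficients that do not depend on $T$. Such a term vanishes unless $\sum_is_iQ(k_i)=0$ for all polynomials $Q$ of degree less than $d$. In that case it equals $\exp(2\pi\mathrm i\,\beta T^d\sum_is_i\binom{k_i}d)$.

By \eqref{young}, $\lambda_q(\Delta_T)=\Psi_q(\beta T^d)$, where $\Psi_q$ has summable nonpositive Fourier coefficients. The $d$-th finite difference provides a tuple of length $2^d$ satisfying the condition, with $\sum_is_i\binom{k_i}d=1$. So $\Psi_q$ is not constant. The sequence $\psi(q,T)-\Psi_q(\beta T^d)$ is a nilsequence, and it is null by Theorem \ref{profile}, hence it is zero. The last assertion follows from Weyl's equidistribution theorem.
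\end{proof}

\begin{theorem}\label{converse}
Fix $q\in(0,1)$. The implication $\lambda_*<\bar\lambda\Rightarrow\bar\psi(q)<\bar\lambda$, for the above model with $\ell(v)=v^2/2+\kappa|v|$ and $0<\kappa<1$, implies Szemer\'edi's theorem. Moreover, for one such Lagrangian, the constant $c(\delta,q)$ of Theorem \ref{proper} cannot be bounded below by a positive multiple of a power of $\delta$.
\end{theorem}

\begin{proof}
Let $K\ge3$ and $\kappa=1-(1-q)q^{K-1}$. Then $\ell^*(s)=\frac12(|s|-\kappa)_+^2$. Let $\theta$ be the shift on $Y=\{0,1\}^\Z$ and $f(y)=y_0$. For an ergodic measure giving mass $p$ to $\{y_0=1\}$, we have
\[
\bar\lambda-\lambda_*=p\int_0^1\ell^*(\chi(u))\,du,
\]
and the integral is positive.

Suppose that $\lambda_q(\Delta_T)<0$. By \eqref{young}, $|\Xi_T(y,u)|>\kappa$ for some $u$ and some $y$ in the support of the measure. By the choice of $\kappa$, none of the first $K$ terms of $\Xi_T(y,u)$ vanishes. So for $k<K$ we have $u+kT\in j_k+(0,1/4)$, with $j_k\in\Z$ and $y_{j_k}=1$. The integers $j_{k+1}-j_k$ are all within $1/4$ of $T$, hence equal. Thus $(j_k)$ is an arithmetic progression, whose difference is within $1/4$ of $T$.

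Let $A\subset\N$ have positive upper density. The orbit closure of $1_A$ carries an ergodic measure with $p>0$ \cite[Chapter 3]{Fu}. If $\bar\psi(q)<\bar\lambda=0$, then $\lambda_q(\Delta_T)<0$ for some $T\ge1$. So some $y$ in the orbit closure equals $1$ along a progression of $K$ distinct terms, and $A$ contains a translate of it. This is Szemer\'edi's theorem.

For the second assertion take $K=3$. By Behrend's theorem \cite{Be} there is a subset of $[1,N/3]\cap\N$, with at least $Ne^{-C\sqrt{\log N}}$ elements, containing no progression of three distinct terms. Extend it with period $N$, and take the invariant measure on the resulting periodic orbit. Then $\bar\lambda-\lambda_*\ge e^{-C'\sqrt{\log N}}$. Every progression of three terms in the extended set has its difference in $N\Z$. So $\lambda_q(\Delta_T)=0$ unless $T$ is within $1/4$ of $N\Z$, and therefore $\bar\lambda-\bar\psi(q)\le1/N$. Letting $N\to\infty$ ends the proof.
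\end{proof}

\end{document}
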